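# SHARP RATES FOR THE YOSIDA APPROXIMATION IN THE OPTIMAL CONTROL OF MAXWELL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betz and Yousept study the optimal control of variational inequalities of the second kind by replacing an unbounded skew-adjoint operator with its Yosida approximation, and prove convergence as the parameter $\lambda$ tends to zero. We determine the accuracy of this strategy. The minimizers constructed by their method always converge with order $\lambda^{1/4}$, and the optimal values with order $\lambda^{1/2}$. Neither estimate can be improved by a prescribed factor tending to zero. Our examples are control problems for the time-discrete Bean model with a Hölder continuous permeability, a continuous desired state, and a unique global minimizer with quadratic growth. They give the same lower bounds for the Huber regularization. We then consider all bounded coercive linear operators of norm at most $N$. For the Bean model with unit coefficients, the best state error they achieve, uniformly over $L^2$ right-hand sides, has exact order $N^{-1/2}$. The Yosida approximation attains this order.

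**Key words.** variational inequality of the second kind, Yosida approximation, sharp convergence rates, lower bounds, Bean critical-state model

## 1. Introduction

Control problems for variational inequalities are commonly analyzed through more tractable approximations. Following Barbu [2], one usually smooths the non-differentiable term; see [5] for the Huber regularization and [7, 12] for problems in superconductivity. For a smoothing of the scalar obstacle problem, sharp rates for the optimal controls are due to Schiela and Wachsmuth [9]. Maxwell systems, however, lack the maximum principle available in the scalar case.

Betz and Yousept [3] proposed a different approximation for the problem

$$
\left.\begin{aligned}\min_{u\in U}\quad&\tfrac12\|y-y_d\|_2^2+\tfrac\kappa2\|u\|_U^2\\ \text{s.t.}\quad&u-\nu y-Ay\in\partial\varphi(y),\end{aligned}\right\}\tag{P}
$$

where $A$ is unbounded and skew-adjoint and $\varphi$ is a weighted $L^1$-seminorm. They establish directional differentiability and strong stationarity for bounded operators. To use these results near a local minimizer $\bar u$ of (P), they pass to

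$$
\left.\begin{aligned}\min_{u\in U}\quad&\tfrac12\|y-y_d\|_2^2+\tfrac\kappa2\|u\|_U^2+\tfrac\vartheta2\|u-\bar u\|_U^2\\ \text{s.t.}\quad&u-\nu y-A_\lambda y\in\partial\varphi(y),\end{aligned}\right\}\tag{P$_\lambda$}
$$

with $A_\lambda=A(I+\lambda A)^{-1}$ and $\vartheta=1$. We admit $\vartheta\in\{0,1\}$. The proof of [3, Proposition 3.7] shows that the global minimizers $u_\lambda$ of (P$_\lambda$) on a ball around $\bar u$ converge to $\bar u$. It gives no rate.

Our first aim is to find this rate. A classical monotonicity argument yields
$$\|u_\lambda-\bar u\|_U\le C\lambda^{1/4}.$$
The argument takes two square roots, and one might expect it to be wasteful, since for $\varphi=0$ the states converge with order $\lambda$. Theorem 3.6 shows that the exponent $1/4$ is nevertheless sharp for the Bean problem of [3, Section 4], on every bounded Lipschitz domain. The example has a permeability of class $C^{1/2}$. The main difficulty is to prove that $\bar u$ is optimal, because the associated multiplier is not a measure. We overcome it by a quadratic $L^1$-estimate for the curl of the electric field (Proposition 3.3).

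Our second aim is to decide whether another bounded operator would approximate the states better. This is a nonlinear version of Stechkin's problem [10] on the best approximation of unbounded operators by bounded ones. Theorem 4.2 gives a negative answer for the Bean model with unit coefficients and $L^2$ right-hand sides. The competing operators need only be linear, bounded and coercive. Proposition 4.3 shows that this barrier can be passed for more regular right-hand sides. We are not aware of earlier lower bounds of either type for Maxwell variational inequalities.

**1.1. Preliminaries.** Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain and $L^2=L^2(\Omega;\mathbb R^d)$, with scalar product $(\cdot,\cdot)_2$. The coefficient $\nu\in L^\infty(\Omega;\mathbb R^{d\times d}_{sym})$ satisfies $\nu\ge\nu_0I$ with $\nu_0>0$. The Hilbert space $U$ is compactly embedded in $L^2$. Moreover, $y_d\in L^2$, $\kappa>0$, and
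$$\varphi(y)=\int_\Omega\sum_{i=1}^d\mathfrak g_i|y_i|\,dx,\qquad 0\le\mathfrak g_i\in L^\infty(\Omega).$$
Thus $j\in\partial\varphi(y)$ means that $|j_i|\le\mathfrak g_i$ and $j_iy_i=\mathfrak g_i|y_i|$ a.e. for all $i$.

We write $\mathcal S=\mathcal S_0$ and $\mathcal S_\lambda$ for the solution operators in (P) and (P$_\lambda$), and $\mathcal J$ and $\mathcal J_\lambda$ for the reduced objectives. By [3, Proposition 3.3, Remark 3.4 and Lemma 2.1], each $\mathcal S_\lambda$, $\lambda\ge0$, is well defined and $\nu_0^{-1}$-Lipschitz on $L^2$. Clearly $\mathcal S_\lambda(0)=0$. By the definition of $A_\lambda$, we have $y=\mathcal S_\lambda(u)$ if and only if
$$y=z+\lambda Az,\qquad u-\nu y-Az\in\partial\varphi(y)\qquad\text{for some }z\in\mathcal D(A).\tag{1.1}$$

The letters $c,C$ denote positive constants independent of $\lambda$. We write $|\cdot|$ for the Euclidean norm and set $\mathbf i_3=(0,0,1)$.

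## 2. Error estimates for (P$_\lambda$)

The following argument is standard for Yosida approximations and for regularized inequalities of the second kind; cf. [4, 6].

**Lemma 2.1.** *For all $u\in L^2$ and $\lambda>0$,*
$$\|\mathcal S_\lambda(u)-\mathcal S(u)\|_2\le C\lambda^{1/2}(1+\|u\|_2).$$
*If $\varphi=0$, the right-hand side may be replaced by $C\lambda\|u\|_2$.*

*Proof.* Let $y=\mathcal S(u)$, and write $y_\lambda=\mathcal S_\lambda(u)=z+\lambda Az$. Since $\partial\varphi$ is monotone and $(A(z-y),z-y)_2=0$,
$$\nu_0\|y_\lambda-y\|_2^2\le\lambda(Ay-Az,Az)_2\le\tfrac\lambda4\|Ay\|_2^2.$$
The state equation gives $\|Ay\|_2\le C(1+\|u\|_2)$. If $\varphi=0$, then $z=\mathcal S(u-\lambda\nu Az)$ and $\|Az\|_2\le C\|u\|_2$, which gives the second claim. ∎

**Theorem 2.2.** *Let $R\in(0,\infty]$ and $\alpha\ge0$ with $\alpha+\vartheta>0$. Suppose that*
$$\mathcal J(u)\ge\mathcal J(\bar u)+\alpha\|u-\bar u\|_U^2\qquad\text{whenever }\|u-\bar u\|_U\le R.$$
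*Then every global minimizer $u_\lambda$ of $\mathcal J_\lambda$ on this ball satisfies*
$$\|u_\lambda-\bar u\|_U\le C\lambda^{1/4},\qquad|\mathcal J_\lambda(u_\lambda)-\mathcal J(\bar u)|\le C\lambda^{1/2}.$$
*For $\vartheta=1$, this applies to every local minimizer of* (P).

*Proof.* Minimizers exist by the direct method. They are bounded in $U$, because $\mathcal J_\lambda(u_\lambda)\le\mathcal J_\lambda(\bar u)\le C$. Lemma 2.1 therefore gives
$$\mathcal J(\bar u)+(\alpha+\tfrac\vartheta2)\|u_\lambda-\bar u\|_U^2-C\lambda^{1/2}\le\mathcal J_\lambda(u_\lambda)\le\mathcal J_\lambda(\bar u)\le\mathcal J(\bar u)+C\lambda^{1/2}.\qquad∎$$

## 3. Sharpness for the Bean critical-state model

From now on we consider the problem of [3, Section 4] with unit permittivity, unit critical current and a scalar permeability $\mu=1/m$. Thus $d=6$, $y=(e,h)$, and
$$\nu y=(e,\mu h),\qquad Ay=(-\operatorname{curl}h,\operatorname{curl}e),\qquad\varphi(y)=\int_\Omega\sum_{i=1}^3|e_i|\,dx,$$
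with $\mathcal D(A)=H_0(\operatorname{curl})\times H(\operatorname{curl})$. The control space is
$$U=\mathcal H:=\big(H_0(\operatorname{curl})\cap H(\operatorname{div})\big)\times\big(H(\operatorname{curl})\cap H_0(\operatorname{div})\big).$$
Each factor carries the squared norm $\|\cdot\|_2^2+\|\operatorname{curl}\cdot\|_2^2+\|\operatorname{div}\cdot\|_2^2$. The space $\mathcal H$ embeds compactly in $L^2$ [8, 11]. By a cutoff argument, it embeds continuously in $H^1(\omega)$ for every $\omega\Subset\Omega$.

Taking $z=(\lambda\operatorname{curl}\zeta,\zeta)$ in $A_\lambda(z+\lambda Az)=Az$, we obtain for $\zeta\in C_c^2(\Omega;\mathbb R^3)$ and $\lambda\ge0$
$$(\nu+A_\lambda)\big(0,\zeta+\lambda^2\operatorname{curl}^2\zeta\big)=\big(-\operatorname{curl}\zeta,\ \mu\zeta+\lambda(1+\lambda\mu)\operatorname{curl}^2\zeta\big).\tag{3.1}$$

### 3.1. A quadratic estimate near subcritical currents

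Let $\sigma_0\le1/8$ be the absolute constant of Lemma 5.1.

**Assumption 3.1.** *The function $m:\mathbb R^3\to\mathbb R$ satisfies $|m-1|\le\sigma_0$ and $|m(x)-m(x')|\le|x-x'|^{1/2}$. The field $j_0\in L^\infty(\Omega;\mathbb R^3)$ satisfies $|j_0|\le1/4$. Finally, $0\le\lambda\le\sigma_0$.*

For $v=(f,g)\in L^2$, define
$$(e,h)=T_\lambda(v):=\mathcal S_\lambda(j_0+f,g),\qquad b=b_\lambda(v):=g-\mu h.$$
Both maps vanish at $0$ and are Lipschitz on $L^2$, uniformly under Assumption 3.1. Let $z=(z_e,z_h)$ be as in (1.1), and put $w=\operatorname{curl}z_h$. Then
$$w=e+j-j_0-f,\quad z_e=e+\lambda w,\quad b=\operatorname{curl}z_e,\quad z_h=mg-(m+\lambda)b,\tag{3.2}$$
where $|j_i|\le1$ and $j\cdot e=\sum_i|e_i|\ge|e|$.

Now let $v\in\mathcal H$ and $\omega\Subset\omega'\Subset\Omega$. Choose $\psi\in C_c^\infty(\omega';[0,1])$ equal to $1$ on $\omega$. By (3.2),
$$\operatorname{curl}\big((m+\lambda)\psi b\big)=\operatorname{curl}(\psi mg)-\big[\psi(e-f)+\nabla\psi\times z_h\big]-\psi(j-j_0),$$
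and $\operatorname{div}(\psi b)=\nabla\psi\cdot b$. Since $|j-j_0|\le2$, Lemma 5.1 yields
$$\|b\|_{L^6(\omega)}\le C\big(\|v\|_{\mathcal H}+\|b\|_{L^2(\omega')}^{3/5}\big).\tag{3.3}$$

In the next lemma, the term $|e|$ absorbs localization errors, as in energy methods for dead cores [1]. We write $2Q$ and $3Q$ for the concentric dilates of a cube $Q$.

**Lemma 3.2.** *There are absolute constants $c_0,C>0$ with the following property. Let Assumption 3.1 hold and $v\in\mathcal H$. Let $Q$ be a cube of side $s\le1$ with $3Q\Subset\Omega$ and*
$$D_Q:=s^{-3/2}\|g\|_{H^1(3Q)}\le c_0.$$
*Then*
$$
\begin{aligned}\|b\|_{L^2(Q)}\le{}&Cs^{3/2}\big(sD_Q^{5/3}+D_Q^2+\lambda^{1/4}D_Q\big)\\&+C\lambda^{1/2}s^{-1}\|(g,b)\|_{L^2(3Q)}+Cs^{-3}\|(f,g,b)\|_{L^6(3Q)}^3.\end{aligned}\tag{3.4}
$$

*Proof.* We first approximate $mg$ by a field with small curl, and then use this field in a local energy estimate.

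*Step 1.* Write $D=D_Q$. If $D=0$, put $h_Q=0$. Otherwise, for a constant $M\ge1$, let $g_r$ and $m_\tau$ be standard mollifications of $g$ and $m$ at the scales
$$r=s(MD)^{2/3},\qquad\tau=\big(M(D+sD^{2/3})+\lambda^{1/4}\big)^2,$$
and put $h_Q=m_\tau g_r$. We choose $c_0$, depending on $M$, so that $r\le s/2$.

Hölder's inequality and the Sobolev–Poincaré inequality on $3Q$ give, on $2Q$,
$$|\nabla g_r|\le Cr^{-3/2}s^{3/2}D=C/M,\qquad|g_r|\le CD+Cr^{-1/2}s^{3/2}D\le C(D+sD^{2/3}).$$
Moreover, $|m-m_\tau|\le\tau^{1/2}$ and $|\nabla m_\tau|\le C\tau^{-1/2}$. These constants do not depend on $M$. We may therefore fix $M$ so that
$$|\operatorname{curl}h_Q|\le1/4\quad\text{on }2Q.\tag{3.5}$$
Set $G=mg-h_Q$. From $\|g-g_r\|_{L^2(2Q)}\le rs^{3/2}D$ and $\|g_r\|_{H^1(2Q)}\le s^{3/2}D$, we get
$$\|G\|_{L^2(2Q)}+\lambda^{1/2}\|\operatorname{curl}h_Q\|_{L^2(2Q)}\le Cs^{3/2}\big(sD^{5/3}+D^2+\lambda^{1/4}D\big).\tag{3.6}$$
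The field $\xi:=z_h-h_Q=G-(m+\lambda)b$ satisfies
$$\|\xi\|_{L^q(2Q)}\le C\|(g,b)\|_{L^q(3Q)},\qquad q=2,6.\tag{3.7}$$

*Step 2.* Take $\psi\in C_c^\infty(2Q;[0,1])$ with $\psi=1$ on $Q$ and $|\nabla\psi|\le C/s$. Integration by parts gives
$$\int\psi^6z_e\cdot\operatorname{curl}\xi=\int\psi^6\xi\cdot b+\int\xi\cdot(\nabla\psi^6\times z_e).\tag{3.8}$$
By (3.2), (3.5) and $m\ge3/4$,
$$
\begin{aligned}z_e\cdot\operatorname{curl}\xi&\ge|e|^2+\tfrac12|e|-|f||e|+\tfrac\lambda2|w|^2-\tfrac\lambda2|\operatorname{curl}h_Q|^2,\\ \xi\cdot b&\le|G|^2-\tfrac12|b|^2.\end{aligned}
$$
On $\{\psi>0\}$, the last integrand in (3.8) is at most $\psi^6(|e|+\lambda|w|)Y$, where $Y=C|\xi|/(s\psi)$. Put $X=|f|+Y$. Distinguishing the cases $X\le1/2$ and $X>1/2$, we find
$$|e|X\le\tfrac12|e|+4|e|X^3\le\tfrac12|e|+|e|^2+4X^6.$$
Also $\lambda|w|Y\le\frac\lambda2|w|^2+\frac\lambda2Y^2$. Hence all terms containing $e$ or $w$ cancel, and
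$$\tfrac12\int\psi^6|b|^2\le\int\psi^6\Big(|G|^2+\tfrac\lambda2|\operatorname{curl}h_Q|^2+\tfrac\lambda2Y^2+4X^6\Big).$$
Together with (3.6) and (3.7), this proves (3.4). ∎

**Proposition 3.3.** *Let Assumption 3.1 hold and $\omega\Subset\Omega$. There is a constant $C_\omega$, depending only on $\omega$ and $\Omega$, such that*
$$\|b_\lambda(v)\|_{L^1(\omega)}\le C_\omega\big(\|v\|_{\mathcal H}^2+\lambda^{1/4}\|v\|_{\mathcal H}\big)\qquad\forall v\in\mathcal H.$$

*Proof.* Put $\delta=\|v\|_{\mathcal H}$. Since $\|b\|_2\le C\delta$, it suffices to consider small $\delta>0$. By (3.3), the $L^6$-norm of $b$ on any fixed compact subset of $\Omega$ is at most $C\delta^{3/5}$. Applying (3.4) with cubes of a fixed size, we obtain for each fixed $\omega'\Subset\Omega$
$$\|b\|_{L^2(\omega')}\le C\big(\delta^{5/3}+\lambda^{1/4}\delta\big).$$
This proves the claim if $\lambda^{1/4}\ge\delta^{2/3}$.

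Suppose that $\lambda^{1/4}<\delta^{2/3}$. A second application of (3.3) now improves the local $L^6$-bound for $b$ to $C\delta$. Cover $\omega$ by the cubes of a grid of side $s=\delta^{1/3}$ that meet it. For small $\delta$, the cubes $3Q$ lie in a fixed compact subset of $\Omega$, and $D_Q\le C\delta^{1/2}\le c_0$. They have bounded overlap, so Hölder's inequality gives
$$\sum_Qs^3D_Q^q\le C\delta^q\qquad(1\le q\le2).$$
We multiply (3.4) by $s^{3/2}$ and sum over $Q$, using the Cauchy–Schwarz inequality for the last two terms. The result is
$$\|b\|_{L^1(\omega)}\le C\big(s\delta^{5/3}+\delta^2+\lambda^{1/4}\delta+\lambda^{1/2}s^{-1}\delta+s^{-3}\delta^3\big).$$
Since $s=\delta^{1/3}$ and $\lambda^{1/2}\le\delta^{4/3}$, the claim follows. ∎

### 3.2. The example

Fix $\kappa>0$, a ball $\omega\Subset\Omega$, and a nonzero smooth function $\chi$ with $0\le\chi\le1$ and compact support in the open unit ball. Since $\sum n^{-3}<\infty$, for large $n_0$ we can successively choose disjoint balls $\omega_n\subset\omega$ with centers $a_n$ and radii $1/n$, for all $n\ge n_0$.

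Given any frequencies $k_n\ge2^n$, set
$$\chi_n(x)=\chi(n(x-a_n)),\qquad\phi_n(x)=\chi_n(x)\cos(k_nx_1).$$
Then $|\nabla^i\phi_n|\le Ck_n^i$ for $i\le2$. Define
$$m=1+\sigma\sum_{n\ge n_0}k_n^{-1/2}\phi_n,\qquad\bar g=-\sum_{n\ge n_0}n^{-1}k_n^{-2}\phi_n\,\mathbf i_3.\tag{3.9}$$
The functions $k_n^{-1/2}\phi_n$ have disjoint supports and uniformly bounded $C^{1/2}$-norms. We fix $\sigma>0$, depending only on $\chi$, so that $m$ satisfies Assumption 3.1. The remaining data are
$$
\begin{gathered}\bar h=m\bar g,\qquad j_0=\operatorname{curl}\bar h,\qquad p=\kappa(\Delta\bar g-\bar g),\\ \bar u=(0,\bar g),\qquad\bar y=(0,\bar h),\qquad y_d=(0,\bar h-\mu p).\end{gathered}\tag{3.10}
$$
On $\omega_n$, both $\bar g$ and $\bar h$ have $C^2$-norm $O(1/n)$. They therefore belong to $C_c^2(\Omega;\mathbb R^3)$, and $y_d$ is continuous. We take $n_0$ so large that
$$|j_0|\le1/4,\qquad C_\omega\|p\|_\infty\le\kappa/4.\tag{3.11}$$

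The scaling in (3.9) has the following purpose. A smooth control of size $k_n^{-1/2}$ produces a magnetic oscillation of size $k_n^{-1}$ while the current stays subcritical. The Yosida approximation with $\lambda\approx k_n^{-2}$ removes a fixed fraction of this oscillation, and the desired state rewards the removal.

**Lemma 3.4.** *We have $\mathcal S(\bar u)=\bar y$ and*
$$\mathcal J(u)\ge\mathcal J(\bar u)+\tfrac\kappa4\|u-\bar u\|_{\mathcal H}^2\qquad\forall u\in\mathcal H.\tag{3.12}$$
*Moreover, for $0<\lambda\le\sigma_0$ and $v\in\mathcal H$,*
$$\mathcal J_\lambda(\bar u+v)\ge\mathcal J(\bar u)-\tfrac\kappa4\lambda^{1/4}\|v\|_{\mathcal H}-C\lambda(1+\|v\|_{\mathcal H}^2).\tag{3.13}$$

*Proof.* By (3.1) with $\zeta=\bar h$, the field $\bar y_\lambda=(0,\bar h+\lambda^2\operatorname{curl}^2\bar h)$ satisfies
$$(\nu+A_\lambda)\bar y_\lambda=(-j_0,\bar g_\lambda),\qquad\|\bar g_\lambda-\bar g\|_2\le C\lambda.$$
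Since $\varphi$ does not depend on the magnetic field, $\mathcal S_\lambda((0,\bar g_\lambda)+v)=\bar y_\lambda+T_\lambda(v)$. Consequently,
$$\|\mathcal S_\lambda(\bar u+v)-\bar y-T_\lambda(v)\|_2\le C\lambda\qquad(0\le\lambda\le\sigma_0).$$
In particular, $\mathcal S(\bar u)=\bar y$.

For $v=(f,g)\in\mathcal H$, integration by parts gives $\kappa(\bar u,v)_{\mathcal H}=-(p,g)_2$. Also $\bar y-y_d=(0,\mu p)$. Expanding the squares, we obtain
$$\mathcal J_\lambda(\bar u+v)-\mathcal J(\bar u)=-(p,b_\lambda(v))_2+\tfrac12\|T_\lambda(v)\|_2^2+\tfrac{\kappa+\vartheta}2\|v\|_{\mathcal H}^2+r_\lambda(v),\tag{3.14}$$
where $|r_\lambda(v)|\le C\lambda(1+\|v\|_{\mathcal H}^2)$. Proposition 3.3 and (3.11) give
$$|(p,b_\lambda(v))_2|\le\tfrac\kappa4\big(\|v\|_{\mathcal H}^2+\lambda^{1/4}\|v\|_{\mathcal H}\big).$$
This proves (3.13). Taking $\lambda=\vartheta=0$ proves (3.12). ∎

**Lemma 3.5.** *There is $c>0$ with the following property. For all large $n$ and all $\lambda\in[k_n^{-2},4k_n^{-2}]$, there exists $v\in\mathcal H$ with $\|v\|_{\mathcal H}\le\lambda^{1/4}$ and*
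$$\mathcal J_\lambda(\bar u+v)\le\mathcal J(\bar u)-cn^{-7}\lambda^{1/2}.$$

*Proof.* Write $k=k_n$ and $\Lambda=\lambda k^2\in[1,4]$. For $\eta\in(0,1]$, put $t=\eta n^{-3}k^{-1/2}$ and
$$g=t\chi_n\mathbf i_3,\qquad v=(0,g),\qquad\zeta=t\chi_n\Big(1+\frac{\sigma k^{-1/2}}{1+\Lambda}\phi_n\Big)\mathbf i_3.$$
Then $\|v\|_{\mathcal H}^2\le Ct^2/n$, which gives the asserted norm bound. For large $n$, we have $n^2\le k$ and $|\operatorname{curl}\zeta|\le Ctk^{1/2}\le3/4$. Hence $|j_0+\operatorname{curl}\zeta|\le1$, and (3.1) shows that
$$b_\lambda(0,g')=\lambda\operatorname{curl}^2\zeta\qquad\text{for }g':=\mu\zeta+\lambda(1+\lambda\mu)\operatorname{curl}^2\zeta.$$

Since $\operatorname{curl}^2(\chi_n\phi_n\mathbf i_3)=k^2\chi_n\phi_n\mathbf i_3+O(kn)$, we have, uniformly in $\Omega$,
$$\lambda\operatorname{curl}^2\zeta=\frac{\Lambda\sigma}{1+\Lambda}\,tk^{-1/2}\chi_n\phi_n\mathbf i_3+O(t/k).\tag{3.15}$$
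On $\omega_n$, $m+\lambda=1+O(k^{-1/2})$. Therefore
$$mg'=\zeta+(m+\lambda)\lambda\operatorname{curl}^2\zeta=mg+O(t/k).$$
By Lipschitz continuity, $b_\lambda(v)$ thus equals the right-hand side of (3.15) up to $O(t/k)$ in $L^2$.

On $\omega_n$ we also have $p=\kappa n^{-1}\phi_n\mathbf i_3+O(1/k)$. For large $n$, it follows that
$$(p,b_\lambda(v))_2=\frac{\kappa\Lambda\sigma}{1+\Lambda}\,\frac{t}{nk^{1/2}}\int\chi_n^3\cos^2(kx_1)\,dx+O(t/k)\ge cn^{-4}tk^{-1/2}.$$
Here we used that the integral equals $n^{-3}(\frac12\int\chi^3+o(1))$ and that $k\ge2^n$. Now (3.14) yields
$$\mathcal J_\lambda(\bar u+v)-\mathcal J(\bar u)\le(-c\eta+C\eta^2)n^{-7}k^{-1}+Ck^{-2},$$
with $c,C$ independent of $\eta$ and $n$. It remains to fix $\eta$ small and take $n$ large. ∎

**Theorem 3.6.** *Let $\Omega$ be any bounded Lipschitz domain and $\kappa>0$. The Bean problem with the data* (3.9)–(3.10) *has a permeability of class $C^{1/2}$, a continuous desired state, and the unique global minimizer $\bar u$, which satisfies* (3.12). *Let $\vartheta\in\{0,1\}$ and $R\in(0,\infty]$. Let $u_\lambda$ be any global minimizer of $\mathcal J_\lambda$ on $\{\|u-\bar u\|_{\mathcal H}\le R\}$.*

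1. *If $k_n=2^n$, then for all sufficiently small $\lambda>0$,*
$$\frac{c\lambda^{1/4}}{|\log\lambda|^7}\le\|u_\lambda-\bar u\|_{\mathcal H}\le C\lambda^{1/4},\qquad\frac{c\lambda^{1/2}}{|\log\lambda|^7}\le\mathcal J(\bar u)-\mathcal J_\lambda(u_\lambda)\le C\lambda^{1/2}.$$

2. *For every positive function $\gamma$ with $\gamma(\lambda)\to0$ as $\lambda\searrow0$, the frequencies can be chosen so that*
$$\limsup_{\lambda\searrow0}\frac{\|u_\lambda-\bar u\|_{\mathcal H}}{\lambda^{1/4}\gamma(\lambda)}=\limsup_{\lambda\searrow0}\frac{\mathcal J(\bar u)-\mathcal J_\lambda(u_\lambda)}{\lambda^{1/2}\gamma(\lambda)}=\infty.$$

*Proof.* The upper bounds follow from (3.12) and Theorem 2.2. Let $n$ be large and $\lambda\in[k_n^{-2},4k_n^{-2}]$. Lemma 3.5 and (3.13) give
$$cn^{-7}\lambda^{1/2}\le\mathcal J(\bar u)-\mathcal J_\lambda(u_\lambda)\le\tfrac\kappa4\lambda^{1/4}\|u_\lambda-\bar u\|_{\mathcal H}+C\lambda.$$
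Since $n^7\lambda^{1/2}\to0$, we conclude that $\|u_\lambda-\bar u\|_{\mathcal H}\ge cn^{-7}\lambda^{1/4}$.

For $k_n=2^n$, these intervals cover all small $\lambda$, and $n\le C|\log\lambda|$. This proves the first assertion. For the second, choose $k_n\ge2^n$ with $\gamma(k_n^{-2})\le n^{-8}$. ∎

The lower bounds concern the minimizers used in [3]. We make no assertion about other local minimizers of (P$_\lambda$).

Although (P$_\lambda$) remains non-smooth, it is close to a smoothed problem. Let $\Pi$ be the projection onto $[-1,1]^3$. The Huber regularization of the state equation is
$$\nu y+Ay+(\Pi(e/\lambda),0)=u.$$
It adds a monotone Lipschitz term to $\nu+A$. Hence its solution operator $\widetilde{\mathcal S}_\lambda$ is well defined and $\nu_0^{-1}$-Lipschitz.

**Corollary 3.7.** *Theorem 3.6 remains true if $\mathcal S_\lambda$ is replaced by $\widetilde{\mathcal S}_\lambda$ in the definition of $\mathcal J_\lambda$.*

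*Proof.* Let $u\in\mathcal H$ and $y=(e,h)=\mathcal S_\lambda(u)$. Let $z$ and the subgradient $(j,0)$ be as in (1.1). The field
$$\tilde y:=z+\lambda u=y+\lambda\big(\nu y+(j,0)\big)$$
belongs to $\mathcal D(A)$. Its electric part $\tilde e=(1+\lambda)e+\lambda j$ satisfies $\Pi(\tilde e/\lambda)=j$. Thus $\tilde y=\widetilde{\mathcal S}_\lambda(u+\nu(\tilde y-y)+\lambda Au)$, and
$$\|\widetilde{\mathcal S}_\lambda(u)-\mathcal S_\lambda(u)\|_2\le C\lambda(1+\|u\|_{\mathcal H}).$$
This change preserves the proof of Theorem 2.2 and the expansion (3.14), including its remainder estimate. ∎

**Remark 3.8.** The example also limits the regularity of multipliers. In the preprint version of [3], Theorem 3.8 asserts the existence of an adjoint state $\pi\in U$ with $\pi+\kappa\bar u=0$. It further asserts that the multiplier $\nu\pi+A^*\pi-(\bar y-y_d)$ belongs to $L^2$ and that its componentwise product with $\bar y$ vanishes. For our data this fails under both readings of the equation for $\pi$.

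If the equation means $(\pi,v)_2+\kappa(\bar u,v)_{\mathcal H}=0$ for all $v\in\mathcal H$, then $\pi=(0,p)$. Since $\|\operatorname{curl}p\|_{L^1(\omega_n)}\ge cn^{-4}k_n\to\infty$, the multiplier is a distribution but not a Radon measure. If it is read as an identity of functions, the magnetic part of the multiplier is $-\kappa\mu\Delta\bar g$. Its scalar product with $\bar h$ is $\kappa\|\nabla\bar g\|_2^2\ne0$. None of our proofs uses that theorem.

## 4. A lower bound for arbitrary bounded operators

In this section $\mu=1$, so that $\nu=I$, and all constants depend only on $\Omega$. For a bounded coercive linear operator $B$ on $L^2$, let $S_B(u)$ be the unique solution of $u-By\in\partial\varphi(y)$; see [3, Lemma 2.1]. Define
$$\mathcal E(B)=\sup_{u\in L^2}\frac{\|S_B(u)-\mathcal S(u)\|_2}{1+\|u\|_2},\qquad\mathcal E_N=\inf_{\|B\|\le N}\mathcal E(B).$$

We add to the right-hand side a fast oscillation that has little effect on $\mathcal S$ but saturates the current in the bounded problem. This is related to the smoothing of a nonlinearity by dither [13].

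**Lemma 4.1.** *Suppose that $\|B\|\le N$ and $\mathcal E(B)\le E$, where $E>0$. Then*
$$\|B^{-1}-(I+A)^{-1}\|\le E.\tag{4.1}$$
*Moreover, for each $u_0$ with $\|u_0\|_2\le1$, there is a field $\rho=(\rho_e,0)$ with $\rho_e\in\{-1,1\}^3$ a.e. and*
$$\|S_B(u_0+N^{-1}B\rho+\rho)-\mathcal S(u_0)\|_2\le CE.\tag{4.2}$$

*Proof.* Subgradients of $\varphi$ are uniformly bounded in $L^2$. Hence $S_B(tu)/t\to B^{-1}u$ and $\mathcal S(tu)/t\to(I+A)^{-1}u$ as $t\to\infty$. This proves (4.1).

Set
$$\rho_l=(\operatorname{sgn}\sin lx_2,\operatorname{sgn}\sin lx_3,\operatorname{sgn}\sin lx_1,0,0,0),\qquad w_l=N^{-1}B\rho_l+\rho_l.$$
Both sequences converge weakly to zero, and $\|w_l\|_2\le C$.

Let $P$ be the orthogonal projection onto $\ker A$. This kernel is the product of an electric and a magnetic subspace, and it contains $\nabla H_0^1(\Omega)\times\nabla H^1(\Omega)$. Thus both parts of $(I-P)y$ are divergence-free, and the magnetic part has zero normal trace. It follows that $I-P$ maps $\mathcal D(A)$ boundedly into $\mathcal H$. The electric part of $\rho_l$ is divergence-free as well, so $P\rho_l$ is bounded in $\mathcal H$. By compactness, $P\rho_l\to0$ in $L^2$.

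Since $P(I+A)^{-1}=P$, we have
$$PB\rho_l=P\rho_l+P\big((I+A)^{-1}-B^{-1}\big)B\rho_l.$$
Therefore $\limsup_l\|Pw_l\|_2\le CE$. The differences $d_l=\mathcal S(u_0+w_l)-\mathcal S(u_0)$ are bounded in $\mathcal D(A)$, and monotonicity gives
$$\|d_l\|_2^2\le(Pw_l,d_l)_2+(w_l,(I-P)d_l)_2.$$
The last term tends to zero by compactness. Hence $\limsup_l\|d_l\|_2\le CE$. Together with $\mathcal E(B)\le E$, this proves (4.2) for $\rho=\rho_l$ and large $l$. ∎

**Theorem 4.2.** *For the Bean model with unit coefficients and all $N\ge2$,*
$$cN^{-1/2}\le\mathcal E_N\le CN^{-1/2}.$$
*The upper bound is achieved by $B=I+A_\lambda$ with $\lambda=1/(N-1)$.*

*Proof.* The identity $\|z+\lambda Az\|_2^2=\|z\|_2^2+\lambda^2\|Az\|_2^2$ shows that $\|A_\lambda\|\le1/\lambda$. The upper bound thus follows from Lemma 2.1.

For the lower bound, let $\eta>0$ be small and put $k=N^{1/2}/\eta$. Suppose that $\|B\|\le N$ and
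$$\mathcal E(B)\le E:=\eta/k=\eta^2N^{-1/2}.$$
We derive a contradiction for an $\eta$ depending only on $\Omega$.

Fix a nonzero $\psi\in C_c^\infty(\Omega)$ of sufficiently small $C^2$-norm, and set
$$a=k^{-2}\psi\sin(kx_1)\mathbf i_3,\qquad u_0=A(a,0)=(0,\operatorname{curl}a).$$
Then $|\operatorname{curl}^2a|\le1$, so $\mathcal S(u_0)=u_0$. For small $\eta$,
$$c/k\le\|u_0\|_2\le C/k\le1,\qquad\|(I-A)^{-1}u_0\|_2\le\|a\|_2\le Ck^{-2}.$$
Taking adjoints in (4.1), we obtain
$$\|(B^*)^{-1}u_0\|_2\le Ck^{-2}.\tag{4.3}$$

Let $\rho$ be given by Lemma 4.1, and let $y=S_B(u_0+N^{-1}B\rho+\rho)$. Since $\|y-u_0\|_2\le C\eta/k$, we have for small $\eta$
$$ck^{-2}\le(u_0,y)_2\le Ck^{-2}.\tag{4.4}$$
Write the subgradient associated with $y$ as $\rho+q$, and put $\hat y=y-\rho/N$. Then
$$B\hat y+q=u_0,\qquad(u_0,\hat y)_2=(u_0,y)_2.$$
From $\rho+q\in\partial\varphi(y)$, we get $(q,y)_2=\varphi(y)-(\rho,y)_2\ge0$. The magnetic part of $q$ vanishes, and $-q_i\rho_i=|q_i|\ge q_i^2/2$ for $i=1,2,3$. Coercivity of $B$ therefore yields
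$$(u_0,y)_2\ge(q,\hat y)_2\ge\frac1{2N}\|q\|_2^2.$$
By (4.4), $\|q\|_2\le CN^{1/2}/k=C\eta$. Using (4.3) and $1/k\le\eta$, we conclude that
$$(u_0,y)_2=\big((B^*)^{-1}u_0,\,u_0-q\big)_2\le C\eta k^{-2}.$$
For small $\eta$, this contradicts (4.4). ∎

The barrier is caused by the non-smooth term: for $\varphi=0$, Lemma 2.1 gives the order $N^{-1}$. It also depends on admitting $L^2$ right-hand sides, as the next result shows.

**Proposition 4.3.** *For the Bean model with unit coefficients, let $W=(I-N^{-2}A^2)^{-1/2}$ and $B=I+AW$. Then $B$ is coercive, $\|B\|\le N+1$, and*
$$\|S_B(u)-\mathcal S(u)\|_2\le CN^{-1}(1+\|u\|_{\mathcal H})\qquad\forall u\in\mathcal H.$$

*Proof.* Let $K$ be the curl operator with domain $H_0(\operatorname{curl})$, and put $L=K^*K$. By the spectral theorem, $AW$ is skew-adjoint with norm at most $N$. Moreover, $W=\operatorname{diag}(W_e,W_h)$ and
$$\|(W_h^{-1}-I)\xi\|_2\le N^{-1}\|K^*\xi\|_2\qquad\forall\xi\in H(\operatorname{curl}).\tag{4.5}$$
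For $u=(f,g)$, let $(e,h)=\mathcal S(u)$ and $(e',h')=S_B(f,W_h^{-1}g)$, with currents $j$ and $j'$. Since $S_B$ is $1$-Lipschitz, (4.5) shows that it suffices to compare these two states.

Put $z=W_e^2e'$. Then $e'=z+N^{-2}Lz$, $W_hh'=g-Kz$, and
$$e'+Lz+j'=f+K^*g=e+Le+j.$$
Testing the difference with $e'-e$ gives
$$\|e'-e\|_2^2+\|K(z-e)\|_2^2\le N^{-2}(Le-Lz,Lz)_2\le\tfrac14N^{-2}\|Le\|_2^2.$$
In particular, $\|Lz\|_2\le\|Le\|_2\le C(1+\|u\|_{\mathcal H})$. Finally, $W_hh'-h=K(e-z)$, and (4.5) gives $\|h'-W_hh'\|_2\le N^{-1}\|K^*g-Lz\|_2$. ∎

## 5. Appendix

**Lemma 5.1.** *There are absolute constants $\sigma_0\in(0,1/8]$ and $C$ with the following property. Let $\beta\in L^2(\mathbb R^3;\mathbb R^3)$ satisfy*
$$\operatorname{curl}((1+a)\beta)=\operatorname{curl}F_1+F_2+F_3,\qquad\operatorname{div}\beta=F_4$$
*in distributions. Assume that $\|a\|_\infty\le2\sigma_0$, that all $F_i$ belong to $L^2(\mathbb R^3)$, and that $F_1\in L^6(\mathbb R^3)$ and $|F_3|\le2$. Then*
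$$\|\beta\|_6\le C\big(\|\beta\|_2^{3/5}+\|F_1\|_6+\|F_2\|_2+\|F_4\|_2\big).$$

*Proof.* We may assume that $\beta\ne0$. Put
$$r=\|\beta\|_2^{2/5},\qquad\Gamma=(I-r^2\Delta)^{-1},\qquad Z=r^2\operatorname{curl}^2\Gamma.$$
By Mikhlin's multiplier theorem and scaling, the norms of $Z$ on $L^2$ and $L^6$ are bounded by an absolute constant $C_0\ge1$. Set $\sigma_0=1/(8C_0)$.

The identity $-\Delta=\operatorname{curl}^2-\nabla\operatorname{div}$ gives $\beta=\beta_1+\beta_2$, where
$$\beta_1=\Gamma\beta+r^2\operatorname{curl}\Gamma F_3,\qquad\beta_2=Z(F_1-a\beta)+r^2\operatorname{curl}\Gamma F_2-r^2\nabla\Gamma F_4.$$
The kernel of $\Gamma$ is $\exp(-|x|/r)/(4\pi r^2|x|)$. Its $L^2$-norm is $Cr^{-3/2}$, and its gradient has $L^1$-norm $C/r$. Hence $\beta_1\in L^2$ and
$$\|\beta_1\|_\infty\le C(r^{-3/2}\|\beta\|_2+r)\le C\|\beta\|_2^{2/5}.$$
By Plancherel's theorem and Sobolev's inequality, $r^2\nabla\Gamma$ maps $L^2$ to $L^6$ with a bound independent of $r$. Thus $\beta+Z(a\beta)\in L^2\cap L^6$.

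The map $\beta\mapsto Z(a\beta)$ has norm at most $1/4$ on both spaces. A Neumann series therefore shows that $\beta\in L^6$, and
$$\|\beta_2\|_6\le\tfrac14\|\beta\|_6+C\big(\|F_1\|_6+\|F_2\|_2+\|F_4\|_2\big).$$
Since $|\beta|\le2\max\{|\beta_1|,|\beta_2|\}$ pointwise,
$$\|\beta\|_6\le(2\|\beta_1\|_\infty)^{2/3}\|\beta\|_2^{1/3}+2\|\beta_2\|_6.$$
Combining the last three estimates proves the claim. ∎
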